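# The Spectrum of the Standard Data Augmentation Algorithm for Student-$t$ Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamura (2026) showed that the standard data augmentation operator for Student-$t$ regression under the usual improper prior is not trace-class. In this paper, we ask what its spectrum is. First, for a design matrix in general position, we show that the spectrum consists of an interval $[0,\rho]$ and finitely many eigenvalues, and we obtain $\rho$ as a ratio of gamma functions. For almost all outcomes, $\rho$ depends only on the residual degrees of freedom and the degrees of freedom of the errors. Second, for a general design matrix, we bound the essential spectrum from both sides and give a condition under which the same exact description holds. In a one-way layout, one small group keeps $\rho$ away from zero however large the sample is. Finally, we show that for large samples in general position, $\rho$ is exponentially small and the convergence rate is an isolated eigenvalue.

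## 1 Introduction

The posterior distribution of a Student-$t$ regression model is usually explored by data augmentation. One alternates between drawing a gamma weight for each observation and drawing the parameters of the resulting weighted normal model. The efficiency of this chain is governed by the spectrum of its Markov operator.

Under the usual improper prior, geometric ergodicity was established by Roy and Hobert (2010) and Hobert et al. (2018) when the degrees of freedom are large relative to the sample size, and heavier tails were treated by Hamura (2024). For lighter-tailed errors, Qin and Hobert (2018) proved that the operator is trace-class, so that its spectral gap can be estimated by the method of Qin et al. (2019). Recently, Hamura (2026) proved that the trace is infinite for Student-$t$ errors and gave conditions under which a collapsed sampler is trace-class.

An infinite trace leaves the nature of the standard operator open. It could be compact with slowly decreasing eigenvalues, or it could have a substantial essential spectrum. We show that the spectrum is an explicit interval together with a finite set. The closest results we know concern random-walk samplers. Hervé and Ledoux (2016) bounded the essential spectral radius of finite-range Metropolis–Hastings kernels. Guillarmou and Michel (2011) identified the essential spectrum of certain ball walks, leaving open whether eigenvalues accumulate at its edge. We are not aware of an earlier determination of the essential spectrum for the regression sampler.

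Our proof borrows two ideas from the theory of many-body Schrödinger operators. One is a partition of unity indexed by the ways of escaping to infinity (Sigal, 1982; Cycon et al., 1987), and the other is Birman–Schwinger counting of eigenvalues (Reed and Simon, 1978). We also use fractional gamma moments and a bound of Stewart (1989), which were combined by de la Cruz and Humeniy (2026) to obtain drift conditions for mixed models.

In Section 2, we state the result for a design matrix in general position. In Section 3, we treat a general design matrix and give the proofs. In Section 4, we discuss the convergence rate and give numerical values. Only univariate outcomes are considered.

## 2 The Case of a Design Matrix in General Position

### 2.1 The model and conditional distributions

Let $a,b>0$ and suppose that
$$
y_i\mid u_i\sim \mathrm N(x_i^\top\beta,\sigma^2/u_i),\qquad u_i\sim\mathrm{Ga}(a,b),\qquad i=1,\dots,n,
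$$
independently, with prior $p(\beta,\sigma^2)\propto1/\sigma^2$. The errors have $2a$ degrees of freedom. Let $y=(y_i)_{i=1}^n$ and $X=(x_1,\dots,x_n)^\top\in\mathbb R^{n\times p}$, where $p\ge1$. We assume throughout that $(X,y)$ has rank $p+1$, which is needed for the algorithm to be defined. We write
$$
m=n-p,\qquad \kappa=a+\tfrac12,\qquad U=\mathrm{Diag}\,u,\qquad \mathrm{RSS}(u)=\min_\beta\,(y-X\beta)^\top U(y-X\beta),
$$
and $\mathrm{Ga}(A)=\mathrm{Ga}(A,1)$. The following is Algorithm 3.1 of Hamura (2026).

**Algorithm 2.1.** One iteration consists of two steps.

- Draw $u_i\sim\mathrm{Ga}\big(\kappa,\ b+(y_i-x_i^\top\beta)^2/(2\sigma^2)\big)$ independently for $i=1,\dots,n$.
- Draw $\sigma^2\sim\mathrm{IG}(m/2,\mathrm{RSS}(u)/2)$ and then $\beta\sim\mathrm N_p\big((X^\top UX)^{-1}X^\top Uy,\ \sigma^2(X^\top UX)^{-1}\big)$.

When the posterior is proper, let $P$ be the Markov operator of the $(\beta,\sigma^2)$-chain on the posterior $L^2$ space. Then $P=KK^*$, where $Kf=E[f(u)\mid\beta,\sigma^2]$. The operator of the $u$-chain is $K^*K$, and the two are unitarily equivalent off their null spaces. The essential spectrum $\mathrm{sp}_{\rm ess}(P)$ is the spectrum with the isolated eigenvalues of finite multiplicity removed.

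It is convenient to let
$$
\xi=\pm\frac1\sigma\begin{pmatrix}\beta\\1\end{pmatrix},\qquad z_i=\begin{pmatrix}-x_i\\y_i\end{pmatrix},\qquad q_i=q_i(\xi)=\frac{(z_i^\top\xi)^2}2,\qquad e=(0,\dots,0,1)^\top,
$$
where the sign is chosen at random at each iteration. The joint posterior density on $\mathbb R^{p+1}\times(0,\infty)^n$ becomes
$$
p(\xi,u)\propto|e^\top\xi|^{m-1}\prod_{i=1}^n u_i^{\kappa-1}\exp\{-u_i(b+q_i)\}.\tag{2.1}
$$
The operator of the $\xi$-chain agrees with $P$ on even functions and vanishes on odd functions. The distinction does not affect our statements, and we denote both operators by $P$.

### 2.2 Spectral results

Let
$$
k=\min_\beta\#\{i: y_i\ne x_i^\top\beta\}\in\{1,\dots,m\}.
$$
We have $k=m$ for Lebesgue-almost all $y$. By Lemma 3.2 below, the posterior is proper if and only if $k\kappa>m/2$; conditions of this kind go back to Fernández and Steel (1999). For $A>B>0$, let
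$$
R(A,B)=\frac{\Gamma((A+B)/2)^2}{\Gamma(A)\Gamma(B)}.
$$
This is the squared Bhattacharyya coefficient between $\mathrm{Ga}(A)$ and $\mathrm{Ga}(B)$.

**Theorem 2.1.** *Suppose that any $p$ rows of $X$ are linearly independent and that $k\kappa>m/2$. Let $\rho_1=R(k\kappa,m/2)$. Then $\mathrm{sp}_{\rm ess}(P)=[0,\rho_1]$, and the rest of the spectrum consists of finitely many eigenvalues of finite multiplicity.*

In particular, for every $a>0$ and almost all $y$, the endpoint is
$$
\rho_1=\frac{\Gamma\big((n-p)(a+1)/2\big)^2}{\Gamma\big((n-p)(a+1/2)\big)\,\Gamma\big((n-p)/2\big)},\tag{2.2}
$$
which does not involve the observed values. No power of $P$ is compact, so all the power sums used by Qin et al. (2019) are infinite. On the other hand, $P$ is the sum of a finite-rank operator and an operator of norm $\rho_1$, and no compact operator is closer to $P$ than $\rho_1$.

The formula can be understood as follows. Suppose that $\sigma$ is small and that $\beta$ nearly fits $n-k$ observations. The sum of $u_iq_i$ over the other $k$ observations is then approximately $\mathrm{Ga}(k\kappa)$ given $\xi$, but approximately $\mathrm{Ga}(m/2)$ given $u$. The number $\rho_1$ measures the overlap of these two laws. Theorem 2.1 is proved in the next section.

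## 3 The Case of a General Design Matrix

### 3.1 Spectral results

We call a subspace $F\subsetneq\mathbb R^{p+1}$ a *flat* if it is spanned by some of $z_1,\dots,z_n$, allowing $F=\{0\}$. For a flat $F$, let $S_F=\{i:z_i\in F\}$ and $J_F=\{i:z_i\notin F\}$, and let
$$
A_F=\kappa\,|J_F|,\qquad B_F=\begin{cases}(n-\dim F)/2,& e\notin F,\\ (p+1-\dim F)/2,& e\in F.\end{cases}
$$
If $k\kappa>m/2$, then $A_F>B_F$ by Lemma 3.1 below. We write
$$
\delta_F=\frac{A_F-B_F}2,\qquad D_F=\frac{A_F+B_F}2,\qquad \rho_F=R(A_F,B_F),\qquad \rho=\max_F\rho_F<1.
$$

**Theorem 3.1.** *Suppose that $k\kappa>m/2$.*

(i) *We have $[0,\rho_1]\subset\mathrm{sp}_{\rm ess}(P)\subset[0,\rho]$.*

(ii) *Suppose that every flat with $\rho_F=\rho$ has dimension $p$. Then $\mathrm{sp}_{\rm ess}(P)=[0,\rho]$, and the rest of the spectrum consists of finitely many eigenvalues of finite multiplicity.*

When the condition in part (ii) fails, we obtain only the bounds in part (i). The following corollary gives two further cases where it holds.

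**Corollary 3.1.** *Suppose that $k\kappa>m/2$.*

(i) *Let $k_0=\min_{\beta\neq0}\#\{i:x_i^\top\beta\ne0\}$. If $k_0\kappa>p/2$ and $R(k_0\kappa,p/2)<\rho_1$, then the conclusion of Theorem 2.1 holds.*

(ii) *Consider a one-way layout with $p\ge2$ groups and no ties within groups, and let $n_1$ be the smallest group size. Then the conclusion of Theorem 3.1 (ii) holds with*
$$
\rho=\max\{R(m\kappa,m/2),\ R(n_1\kappa,1/2)\}.
$$

The proof of Theorem 3.1 rests on two propositions, which are proved in Sections 3.2 and 3.3. Both assume that $k\kappa>m/2$.

**Proposition 3.1.** *Let $H$ be a flat of dimension $p$. Suppose that*
$$
h_H(\xi')=|e^\top\xi'|^{(m-1)1(e\in H)}\prod_{i\in S_H}\{b+q_i(\xi')\}^{-\kappa}
$$
*is integrable over $\xi'\in H$. Then $[0,\rho_H]\subset\mathrm{sp}_{\rm ess}(P)$.*

**Proposition 3.2.** *Let $\rho'\ge\rho$, and suppose that every flat with $\rho_F=\rho'$ has dimension $p$. Then the spectral subspace of $P$ for $(\rho',\infty)$ is finite-dimensional.*

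**Proof of Theorem 3.1.** If $e\notin H$, then $h_H$ is integrable, since $2\kappa>1$ and the vectors $z_i$, $i\in S_H$, span $H$. The first inclusion in part (i) therefore follows from Proposition 3.1 and Lemma 3.1 (ii). The second follows from Proposition 3.2, whose assumption is vacuous for every $\rho'>\rho$.

For part (ii), we apply Proposition 3.2 with $\rho'=\rho$ and Proposition 3.1 to a flat $H$ with $\rho_H=\rho$. It remains to check that $h_H$ is integrable when $e\in H$. Suppose that it is not. By Lemma 3.2, there is $\xi_0\in H$ with $e^\top\xi_0\ne0$ such that $k'=\#\{i\in S_H:z_i^\top\xi_0\ne0\}$ satisfies $k'\kappa\le m/2$.

By adding an element of $H^\perp$ to $\xi_0$, we can make it orthogonal to one $z_j$ with $j\in J_H$. This changes neither $e^\top\xi_0$ nor $z_i^\top\xi_0$ for $i\in S_H$. Hence $k\le k'+|J_H|-1$, so that $k\kappa-m/2+1/2<A_H$. By Lemma 3.1 (i),
$$
\rho_1\ge R(k\kappa-m/2+1/2,\,1/2)>R(A_H,1/2)=\rho,
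$$
which contradicts $\rho_1\le\rho$. $\Box$

**Proof of Theorem 2.1.** Suppose that a flat $F$ contains $e$. Then the vectors $x_i$, $i\in S_F$, span a space of dimension $\dim F-1<p$. By general position, $|S_F|=\dim F-1$, which is impossible because the vectors $z_i$, $i\in S_F$, span $F$. Thus no flat contains $e$, and the result follows from Lemma 3.1 (ii) and Theorem 3.1 (ii). $\Box$

**Proof of Corollary 3.1.** By Lemma 3.1 (ii), we need only examine flats $F$ containing $e$. For such a flat, every element of $F^\perp$ has last coordinate zero, so $|J_F|\ge k_0$. Also $B_F\le p/2$. Under the assumption of part (i), it follows that $\rho_F\le R(k_0\kappa,p/2)<\rho_1$.

In part (ii), we have $k=m$. If $e\in F$, then $J_F$ is a union of $j=p+1-\dim F$ groups. Therefore,
$$
\rho_F\le R(jn_1\kappa,j/2)\le R(n_1\kappa,1/2),
$$
and the second inequality is strict if $j>1$. Equality throughout is attained by the span of the $z_i$ outside a smallest group. This span contains $e$ because one of the remaining groups has two distinct outcomes. $\Box$

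**Lemma 3.1.**

(i) *On $A>B>0$, the function $R(A,B)$ is less than $1$, strictly decreasing in $A$, and strictly increasing in $B$. It strictly increases when a positive number is added to both arguments, and it strictly decreases when both are multiplied by $\lambda>1$.*

(ii) *Suppose that $k\kappa>m/2$. Then $A_F>B_F$ for every flat. The maximum of $\rho_F$ over flats with $e\notin F$ is $\rho_1$, and it is attained only in dimension $p$.*

**Proof.** Let $\psi$ be the digamma function and let $\delta=(A-B)/2$. Then
$$
-\log R(A,B)=\int_0^\delta\!\!\int_0^\delta\psi'(B+s+t)\,ds\,dt.\tag{3.1}
$$
Part (i) follows because $\psi'$ is positive and strictly decreasing, while $x^2\psi'(x)=\sum_{j\ge0}x^2/(x+j)^2$ is strictly increasing.

For part (ii), let $j=p-\dim F$, and extend a basis of $F$ to a basis of $\mathbb R^{p+1}$ by adding $j+1$ of the $z_i$. If $e\in F$, then $A_F\ge(j+1)\kappa>B_F$.

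If $e\notin F$, then $e$ has a nonzero coefficient on one of the added vectors. The corresponding dual basis vector $\xi_0$ satisfies $e^\top\xi_0\neq0$, so $z_i^\top\xi_0\ne0$ for at least $k$ indices. Since $\xi_0$ is orthogonal to $F$ and to the other $j$ added vectors, $|J_F|\ge k+j$. With $\lambda=1+j/m$, we obtain
$$
A_F\ge\lambda k\kappa>\lambda m/2=B_F.
$$
Hence $\rho_F\le\rho_1$, strictly if $j\ge1$. Finally, take $\beta$ attaining the minimum that defines $k$, and let $F$ be spanned by the $z_i$ with $y_i=x_i^\top\beta$. Then $e\notin F$ and $|J_F|=k$, so $j=0$ and $\rho_F=\rho_1$. $\Box$

**Lemma 3.2.** *Let $\mathcal E$ be the span of $z_i$, $i\in S$, and suppose that $e\in\mathcal E$. Let $k'$ be the minimum of $\#\{i\in S:z_i^\top\xi\ne0\}$ over $\xi\in\mathcal E$ with $e^\top\xi\ne0$. Then*
$$
\int_{\mathcal E}|e^\top\xi|^{m-1}\prod_{i\in S}(b+q_i)^{-\kappa}\,d\xi<\infty\quad\text{if and only if}\quad k'\kappa>m/2.
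$$

**Proof.** Let $\xi_0$ attain the minimum. Within unit distance of $s\xi_0$, the integrand is at least a constant times $s^{m-1-2k'\kappa}$ for large $s$. This proves necessity.

For sufficiency, it is enough, after relabeling, to integrate over the region where $q_i$ is nondecreasing in $i$. Form a basis of $\mathcal E$ by selecting each $z_i$ that is not in the span of its predecessors. Let $I$ be the set of selected indices, and let $\ell\in I$ be the largest index on which $e$ has a nonzero coefficient. On our region, $|e^\top\xi|$ is at most a constant times $q_\ell^{1/2}$.

The dual basis vector corresponding to $z_\ell$ is not orthogonal to $e$, so it fails to be orthogonal to at least $k'$ of the $z_i$. These indices satisfy $i\ge\ell$ and $i\notin I\setminus\{\ell\}$. The integrand is therefore at most a constant times
$$
(b+q_\ell)^{(m-1)/2-k'\kappa}\prod_{i\in I\setminus\{\ell\}}(b+q_i)^{-\kappa},
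$$
which is integrable in the coordinates $z_i^\top\xi$, $i\in I$. $\Box$

### 3.2 An interval in the essential spectrum

Far out in the direction orthogonal to $H$, the chain behaves like a random walk on the logarithmic scale. We use this to construct approximate eigenfunctions.

**Proof of Proposition 3.1.** We drop the subscript $H$ from $S,J,A,B,D$ and $\delta$. Let $\nu$ be a unit normal of $H$, let $r_j=z_j^\top\nu\ne0$ for $j\in J$, and write $\xi=\xi'+s\nu$ with $\xi'\in H$. Let $Y=\log(G_B/G_A)$, where $G_A\sim\mathrm{Ga}(A)$ and $G_B\sim\mathrm{Ga}(B)$ are independent.

Consider a sequence of starting points with $\xi'$ bounded and $|s|\to\infty$. We claim that after one iteration,
$$
\xi'_{\rm new}\text{ is tight}\qquad\text{and}\qquad\log(s_{\rm new}^2/s^2)\to Y\text{ in distribution.}\tag{3.2}
$$
By passing to subsequences, we may assume that $\xi'$ converges. Write $u_i=\tilde u_i/(b+q_i)$, where the $\tilde u_i$ are independent $\mathrm{Ga}(\kappa)$ variables, and condition on them. Then $u_i$ has a positive limit for $i\in S$. Moreover, $t=\sum_{j\in J}u_jr_j^2/2$ satisfies $s^2t\to\sum_{j\in J}\tilde u_j$, and this limit is unconditionally $\mathrm{Ga}(A)$.

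Let $\tilde s=t^{1/2}s_{\rm new}$. By (2.1), the conditional density of $(\xi'_{\rm new},\tilde s)$ is proportional to
$$
\big|e^\top\xi'_{\rm new}+t^{-1/2}\tilde s\,e^\top\nu\big|^{m-1}\exp\Big\{-\sum_{i\in S}u_iq_i(\xi'_{\rm new})-\frac12\sum_{j\in J}u_j\big(z_j^\top\xi'_{\rm new}+t^{-1/2}r_j\tilde s\big)^2\Big\}.
$$
The first sum converges to a positive definite quadratic form on $H$. The second, including the factor $1/2$, converges to $\tilde s^2$ and is at least $\tilde s^2/2-O(t)\|\xi'_{\rm new}\|^2$. We apply dominated convergence, after multiplying the display by $t^{(m-1)/2}$ if $e\notin H$. It follows that the pair has a limiting distribution. In the limit, the density of $\tilde s$ is proportional to $|\tilde s|^{m-1}\exp(-\tilde s^2)$ if $e\notin H$ and to $\exp(-\tilde s^2)$ if $e\in H$. In both cases $\tilde s^2\sim\mathrm{Ga}(B)$, whatever the values of the $\tilde u_i$. Since $s_{\rm new}^2/s^2=\tilde s^2/(s^2t)$, this proves (3.2).

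Because (3.2) holds along every such sequence, it is uniform over bounded sets of $\xi'$ and can be iterated. After two iterations, the component in $H$ is still tight, and the increment of $\log s^2$ converges to the sum of two independent copies of $Y$.

Now fix $\varepsilon_0>0$ so small that $|z_j^\top\xi'|\le|r_js|/2$ for all $j\in J$ whenever $\|\xi'\|\le\varepsilon_0|s|$. On this cone, the ratio
$$
p(\xi)\big/\big\{h_H(\xi')\,|s|^{2B-2A-1}\big\}
$$
is bounded. For almost every fixed $\xi'$, it converges as $|s|\to\infty$ to a positive constant not depending on $\xi'$. For a nonzero continuous function $g:\mathbb R\to\mathbb C$ with compact support, let
$$
f_N(\xi)=\exp(\delta x)\,g(x)\,1(\|\xi'\|\le\varepsilon_0|s|),\qquad x=\log s^2-N.
$$
The functions $f_N$ are uniformly bounded, and on each half-line $|s|^{2B-2A-1}ds=\frac12\exp\{-2\delta(x+N)\}dx$. Since $h_H$ is integrable, (3.2) and dominated convergence give
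$$
\exp(2\delta N)\langle P^jf_N,f_N\rangle\to C_H\langle P_0^jg,g\rangle_{L^2(\mathbb R)},\qquad j=0,1,2,\tag{3.3}
$$
as $N\to\infty$, where $C_H>0$ and $P_0g(x)=E[\exp(\delta Y)g(x+Y)]$.

The convolution operator $P_0$ has Fourier multiplier
$$
E[\exp\{(\delta+\mathrm i\tau)Y\}]=\frac{|\Gamma(D+\mathrm i\tau)|^2}{\Gamma(A)\Gamma(B)},\qquad\tau\in\mathbb R,
$$
whose range is $(0,\rho_H]$. Thus $P_0$ is self-adjoint with spectrum $[0,\rho_H]$. By (3.3),
$$
\|(P-\lambda)f_N\|/\|f_N\|\to\|(P_0-\lambda)g\|/\|g\|
$$
for real $\lambda$. If $\lambda\in[0,\rho_H]$, the limit can be made arbitrarily small by the choice of $g$. Also, $f_N/\|f_N\|\to0$ weakly, since the supports leave every bounded set. Weyl's criterion gives $\lambda\in\mathrm{sp}_{\rm ess}(P)$. $\Box$

### 3.3 Finiteness of the remaining spectrum

In this subsection, $E_u$ denotes expectation given $u$, and $C$ denotes positive constants that depend only on $(X,y,a,b)$. Let
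$$
V=\Big(\sum_{i=1}^nu_iz_iz_i^\top\Big)^{-1},\qquad v_i=z_i^\top Vz_i,\qquad v=1+\max_iv_i/b,\qquad\zeta=V^{-1/2}\xi.
$$
Then $u_iv_i\le1$ and $\|V\|\le Cv$. By (2.1), the density of $\zeta$ given $u$ is proportional to
$$
|w^\top\zeta|^{m-1}\exp(-\|\zeta\|^2/2),\qquad w=V^{1/2}e/\|V^{1/2}e\|.\tag{3.4}
$$
We write $Q$ for any quantity of the form $C(1+\|\zeta\|)^C$. All conditional moments of $Q$ are bounded uniformly in $u$.

The numbers $v_i$ describe the typical sizes of the $q_i$ given $u$. To quantify this, let
$$
\Lambda=\max_i\max\Big\{\frac{b+q_i}{b+v_i},\frac{b+v_i}{b+q_i}\Big\}.
$$
If $z_i\ne0$, then $(b+q_i)/(b+v_i)$ lies between $1$ and $q_i/v_i$. The latter is half the square of the component of $\zeta$ along a unit vector. Since the density (3.4) is at most $C\exp(-\|\zeta\|^2/4)$,
$$
E_u[\Lambda^{1/4}]\le C,\qquad\text{and hence}\qquad E_u[\Lambda^{1/8}Q]\le C.\tag{3.5}
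$$

For a flat $F$, with a maximum over the empty set taken to be zero, let
$$
\theta_F=\frac{b+\max_{i\in S_F}q_i}{b+\min_{j\in J_F}q_j},\qquad\bar\theta_F=\frac{b+\max_{i\in S_F}v_i}{b+\min_{j\in J_F}v_j},\qquad T_F=\sum_{j\in J_F}u_jq_j+\min\Big\{1,\,b\sum_{j\in J_F}u_j\Big\}.
$$
Note that $\Lambda^{-2}\bar\theta_F\le\theta_F\le\Lambda^2\bar\theta_F$ and that $T_F\le1+\|\zeta\|^2/2$. Lemma 3.3 below shows that $T_F$ is close to a $\mathrm{Ga}(B_F)$ variable given $u$ when $\bar\theta_F$ is small.

**Proof of Proposition 3.2.** Let $\alpha,\varepsilon\in(0,1/64]$ be constants to be chosen. Define
$$
\eta=\frac14(1+\|\xi\|^2)^{-\varepsilon},\qquad W_F=T_F^{\delta_F+\eta}\,E\big[T_F^{-\delta_F-\eta}\mid\xi\big],
$$
$$
\varphi_F=\frac{\theta_F^{-\alpha}}{\sum_{F'}\theta_{F'}^{-\alpha}},\qquad W=\sum_F\varphi_FW_F.
$$
Since $E[W_F^{-1}\mid\xi]=1$, the Cauchy–Schwarz inequality gives $|Kf|^2\le E[|f|^2W_F\mid\xi]$. The $\varphi_F$ depend only on $\xi$ and sum to one. Therefore,
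$$
|Kf(\xi)|^2\le E[\,|f(u)|^2W\mid\xi\,].\tag{3.6}
$$
Our aim is to find $L,c_0>0$ such that
$$
E_u[W\,1(\|\xi\|>L)]\le\rho'-c_0v^{-\varepsilon}\qquad\text{for all }u.\tag{3.7}
$$
The perturbation $\eta$ of the exponent is what produces the negative term.

*Step 1: The weight of a single flat.* Given $\xi$, the variable $\sum_{j\in J_F}u_j(b+q_j)$ is exactly $\mathrm{Ga}(A_F)$. It equals $T_F$ unless $b\sum_{j\in J_F}u_j>1$, in which case it exceeds $T_F$ and $T_F\ge1$. By Markov's inequality,
$$
0\le E\big[T_F^{-\delta_F-\eta}\mid\xi\big]-\frac{\Gamma(D_F-\eta)}{\Gamma(A_F)}\le\min\{1,n\kappa\theta_F\}\le C\Lambda^{1/8}\bar\theta_F^{1/16}.\tag{3.8}
$$
Here $D_F-\eta>1/4$. In particular, $W_F\le Q$.

Suppose that $\bar\theta_F\le\theta_0$, with $\theta_0$ and $G_F$ as in Lemma 3.3. Let
$$
\Phi_F(x,\eta)=\frac{\Gamma(D_F-\eta)}{\Gamma(A_F)}x^{\delta_F+\eta},\qquad\Psi_F(x)=\Phi_F(x,0)\{\log x-\psi(D_F)\},
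$$
and let $\delta_0=\min\{1,\min_F\delta_F\}$ and $\gamma=\delta_0/16$. Since $|T_F^{\delta_F+\eta}-G_F^{\delta_F+\eta}|\le Q|T_F-G_F|^{\delta_0}$, it follows from (3.5), (3.8) and Lemma 3.3 that
$$
E_u|W_F-\Phi_F(G_F,\eta)|\le C\bar\theta_F^\gamma.
$$
Taylor's theorem in $\eta$ gives
$$
|\Phi_F(G_F,\eta)-\Phi_F(G_F,0)-\eta\Psi_F(G_F)|\le\eta^2Q,\qquad|\Psi_F(G_F)|\le Q,
$$
because the positive power $\delta_F$ absorbs the logarithms near zero. We have $E_u[\Phi_F(G_F,0)]=\rho_F$. Also,
$$
v\le C\Lambda(1+\|\xi\|^2),\tag{3.9}
$$
so $\eta\le C(\Lambda/v)^\varepsilon$. Thus,
$$
\big|E_u[W_F]-\rho_F-E_u[\eta\Psi_F(G_F)]\big|\le C(v^{-2\varepsilon}+\bar\theta_F^\gamma),\qquad\big|E_u[\eta\Psi_F(G_F)]\big|\le Cv^{-\varepsilon}.\tag{3.10}
$$

*Step 2: The partition of unity.* Arrange $b,b+v_1,\dots,b+v_n$ in increasing order. The $n$ consecutive ratios have product $v$, so one of them is at least $v^{1/n}$. Let $S$ be the set of indices below this gap. If $z_j$ is in the span of $z_i$, $i\in S$, then $v_j\le C\max_{i\in S}v_i$, which for large $v$ forces $j\in S$. Hence, for large $v$, this span is a flat $F$ with $S_F=S$ and $\bar\theta_F\le v^{-1/n}$.

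Call a flat *active* at $u$ if $\bar\theta_F\le v^{-1/(2n)}$. Let $\bar\varphi_F=\bar\theta_F^{-\alpha}/\sum_{F'}\bar\theta_{F'}^{-\alpha}$. For large $v$,
$$
\Lambda^{-4\alpha}\bar\varphi_F\le\varphi_F\le\Lambda^{4\alpha}\bar\varphi_F\ \text{ for all }F,\qquad\bar\varphi_F\le v^{-\alpha/(2n)}\ \text{ for inactive }F.\tag{3.11}
$$
Since $|\Lambda^{\pm4\alpha}-1|\le4\alpha\Lambda^{1/16}\log\Lambda\le C\alpha\Lambda^{1/8}$, (3.5) gives
$$
\big|E_u[\Lambda^{\pm4\alpha}W_F]-E_u[W_F]\big|\le C_0\alpha,\tag{3.12}
$$
where $C_0$ does not depend on $u$, $\alpha$ or $\varepsilon$.

Let $\Delta=\rho'-\max\{\rho_F:\rho_F<\rho'\}>0$. The maximum is over a nonempty set because $\{0\}$ is a flat of dimension less than $p$. We now fix
$$
\alpha=\min\{1/64,\Delta/(4C_0)\},\qquad\varepsilon=\min\{\alpha,\gamma\}/(4n).
$$
Below, $o(1)$ refers to $v\to\infty$, uniformly in $u$. For active $F$, we have $\bar\theta_F^\gamma\le v^{-2\varepsilon}$, and (3.10) gives $E_u[W_F]=\rho_F+o(1)$. For inactive $F$, (3.5) and (3.11) give $E_u[\varphi_FW_F]\le Cv^{-2\varepsilon}$.

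*Step 3: Proof of (3.7).* Let $v$ be large. If no active flat has $\rho_F=\rho'$, then (3.11) and (3.12) give
$$
E_u[W]\le\rho'-3\Delta/4+o(1).
$$

Suppose instead that $H$ is active and $\rho_H=\rho'$, so that $\dim H=p$. The sets $S_F$ of active flats are lower level sets of $i\mapsto v_i$, so the active flats are nested. Every other active flat therefore has dimension less than $p$ and satisfies $\rho_F\le\rho'-\Delta$. Write
$$
W=W_H+\sum_{F\ne H}\varphi_F(W_F-W_H).
$$
For active $F\ne H$, (3.11) and (3.12) give
$$
E_u[\varphi_F(W_F-W_H)]\le\bar\varphi_F\big\{E_u[\Lambda^{4\alpha}W_F]-E_u[\Lambda^{-4\alpha}W_H]\big\}\le\bar\varphi_F\{-\Delta/2+o(1)\}\le0.
$$
The inactive flats contribute at most $Cv^{-2\varepsilon}$. By (3.10),
$$
E_u[W]\le\rho'+E_u[\eta\Psi_H(G_H)]+Cv^{-2\varepsilon}.\tag{3.13}
$$

Let $t\ge1/(Cv)$ be as in Lemma 3.3 (ii). Then
$$
E_u[\eta\Psi_H(G_H)]=\frac{t^\varepsilon}4\,E_u\big[\{t(1+\|\xi\|^2)\}^{-\varepsilon}\Psi_H(G_H)\big].
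$$
By (3.9), the last integrand is bounded in absolute value by $\Lambda^\varepsilon Q$, whose second moment is bounded by (3.5). By Lemma 3.3 (ii), $t(1+\|\xi\|^2)-G_H\to0$ in probability along any sequence of such $u$ with $v\to\infty$. By uniform integrability, the last expectation converges to
$$
E[G_H^{-\varepsilon}\Psi_H(G_H)]=\frac{\Gamma(D_H)\Gamma(D_H-\varepsilon)}{\Gamma(A_H)\Gamma(B_H)}\{\psi(D_H-\varepsilon)-\psi(D_H)\}<0.
$$
Since $t^\varepsilon\ge(Cv)^{-\varepsilon}$, the middle term in (3.13) dominates the last one. In both cases, therefore, there are $c_1,v_0>0$ such that $E_u[W]\le\rho'-c_1v^{-\varepsilon}$ whenever $v\ge v_0$.

If $v<v_0$, then $\|\xi\|^2\le Cv_0\|\zeta\|^2$. Since $W\le Q$, we can choose $L$ so that $E_u[W1(\|\xi\|>L)]\le\rho'/2$ for all such $u$. This proves (3.7) with $c_0=\min\{c_1,\rho'/2\}$.

*Step 4: Counting eigenvalues.* Let $\omega(u)=c_0v^{-\varepsilon}$, and let $1_L$ denote multiplication by $1(\|\xi\|\le L)$. Integrating (3.6) over $\|\xi\|>L$ and using (3.7), we obtain
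$$
\|Kf\|^2\le\rho'\|f\|^2-\|\omega^{1/2}f\|^2+\|1_LKf\|^2.\tag{3.14}
$$
The integral operator $M=1_LK\omega^{-1/2}$ has squared Hilbert–Schmidt norm
$$
I=\int_{\|\xi\|\le L}\int_{(0,\infty)^n}\frac{p(\xi\mid u)\,p(u\mid\xi)}{\omega(u)}\,du\,d\xi.
$$
By (3.4), $p(\xi\mid u)\le C(\det V)^{-1/2}\le C(\sum_iu_i)^{(p+1)/2}$. On $\|\xi\|\le L$, the density $p(u\mid\xi)$ is at most a constant times $\prod_iu_i^{\kappa-1}\exp(-bu_i)$. Moreover, $v\le1+\sum_i1/(bu_i)$ and $\varepsilon<\kappa$. Hence $I<\infty$.

If $f\ne0$ belongs to the spectral subspace of $K^*K$ for $(\rho',\infty)$, then $\|Kf\|^2>\rho'\|f\|^2$. By (3.14), $g=\omega^{1/2}f$ satisfies $\|Mg\|>\|g\|$. An orthonormal family of such functions $g$ has at most $I$ members. Since $f\mapsto\omega^{1/2}f$ is injective, the subspace has dimension at most $I$. The same holds for $P=KK^*$. $\Box$

**Lemma 3.3.** *There is $\theta_0>0$, depending only on $(X,y,a,b)$, such that the following statements hold whenever $\bar\theta_F\le\theta_0$.*

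(i) *There is a variable $G_F\le\|\zeta\|^2/2$ that is $\mathrm{Ga}(B_F)$ given $u$ and satisfies $|T_F-G_F|\le\bar\theta_F^{1/2}Q$.*

(ii) *If $\dim F=p$, there is $t=t(u)\ge1/(Cv)$ such that $|t(1+\|\xi\|^2)-G_F|\le\bar\theta_F^{1/2}Q$.*

**Proof.** We drop the subscript $F$ and take $\theta_0\le1/2$. Let $\mu=\max_{j\in J}u_j$. For $j\in J$, we have $v_j\ge b$, so $u_j\le1/v_j\le2/(b+v_j)$. Therefore,
$$
\mu\big(b+\max_{i\in S}v_i\big)\le2\bar\theta.\tag{3.15}
$$

Let $\Pi$ be the orthogonal projection onto $V^{-1/2}F^\perp=(V^{1/2}F)^\perp$. Write $\xi=\xi^\perp+\xi^\parallel$ with $\xi^\perp=V^{1/2}\Pi\zeta\in F^\perp$. Then $\xi^\parallel$ minimizes $\sum_iu_i(z_i^\top\tilde\xi)^2$ over $\tilde\xi\in\xi+F^\perp$. Let $Z=(z_1,\dots,z_n)^\top$, let the columns of $N$ be a fixed basis of $F^\perp$, and let $\xi_0$ be the orthogonal projection of $\xi$ onto $F$. With $\tilde Z=ZN$,
$$
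\xi^\parallel=\xi_0-N(\tilde Z^\top U\tilde Z)^{-1}\tilde Z^\top UZ\xi_0.
$$
Stewart (1989) showed that for a fixed matrix $\tilde Z$ of full column rank, $\|(\tilde Z^\top U\tilde Z)^{-1}\tilde Z^\top U\|$ is bounded over all positive definite diagonal $U$. Thus
$$
\|\xi^\parallel\|\le C\|\xi_0\|\le C\max_{i\in S}|z_i^\top\xi|\le C\max_{i\in S}v_i^{1/2}\|\zeta\|,
$$
and (3.15) gives
$$
\mu^{1/2}\|\xi^\parallel\|\le C\bar\theta^{1/2}\|\zeta\|\qquad\text{for every }\zeta\in\mathbb R^{p+1}.\tag{3.16}
$$
We have $\sum_{j\in J}u_j(z_j^\top\xi^\perp)^2=\|\Pi\zeta\|^2$ and, by (3.15), $b\sum_{j\in J}u_j\le2n\bar\theta$. Together with (3.16), these imply
$$
\big|T-\|\Pi\zeta\|^2/2\big|\le\bar\theta^{1/2}Q.\tag{3.17}
$$

If $e\in F$, then $\Pi w=0$. By (3.4), $\Pi\zeta$ is standard normal on a space of dimension $p+1-\dim F$, and we take $G=\|\Pi\zeta\|^2/2$.

If $e\notin F$, fix $\xi_1\in F^\perp$ with $e^\top\xi_1=1$. Then $1\le\|V^{1/2}e\|\,\|V^{-1/2}\xi_1\|\le C\mu^{1/2}\|V^{1/2}e\|$. By (3.16),
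$$
|w^\top(\zeta-\Pi\zeta)|=\frac{|e^\top\xi^\parallel|}{\|V^{1/2}e\|}\le C\bar\theta^{1/2}\|\zeta\|
$$
for every $\zeta$, so $\|w-\Pi w\|\le C\bar\theta^{1/2}$. If $\theta_0$ is small, there is a rotation $O$, within distance $C\bar\theta^{1/2}$ of the identity, that maps $w$ to $\Pi w/\|\Pi w\|$. Let $G=\|\Pi O\zeta\|^2/2$. The density of $O\zeta$ is (3.4) with $w$ replaced by a unit vector in the range of $\Pi$. In polar coordinates on that range, $G$ is seen to be gamma with shape $(p+1-\dim F+m-1)/2=B$.

In both cases, $|G-\|\Pi\zeta\|^2/2|\le\bar\theta^{1/2}Q$, and part (i) follows from (3.17).

For part (ii), let $\nu$ be a unit normal of $F$ and let $t=\nu^\top V^{-1}\nu/2$. Then $t\ge1/(2\|V\|)\ge1/(Cv)$ and $t\le C\mu\le C\bar\theta$. Since $t\|\xi^\perp\|^2=\|\Pi\zeta\|^2/2$, the result follows from (3.16). $\Box$

## 4 Implications for the Convergence Rate

Let $\lambda_*$ be the norm of $P$ on functions with posterior mean zero, so that $1-\lambda_*$ is the spectral gap. The eigenvalue $1$ is simple because the transition density is positive. In the setting of Theorem 3.1 (ii), let $1>\lambda_1\ge\dots\ge\lambda_r>\rho$ be the other eigenvalues above $\rho$, if any, with orthonormal eigenfunctions $g_1,\dots,g_r$. By the spectral theorem, the stationary autocovariances of a real square-integrable function $f$ satisfy
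$$
0\le\mathrm{Cov}\{f(\xi^{(0)}),f(\xi^{(j)})\}-\sum_{i=1}^r|\langle f,g_i\rangle|^2\lambda_i^j\le\rho^j\,\mathrm{Var}(f),\qquad j\ge0.
$$
The next result shows that the finite sum is not empty for large samples in general position.

**Proposition 4.1.** *Suppose that $k\kappa>m/2$. Then*
$$
\lambda_*\ge\frac{\psi'(na)}{\psi'(na)+\psi'(m/2)}.\tag{4.1}
$$
*If $k=m$, then $\rho_1\le\exp\{-ma^2/(4a+2)\}$. Consequently, there is $n_0=n_0(a,p)$ such that $\lambda_*$ is an isolated eigenvalue of $P$ whenever $n\ge n_0$, $k=m$, and any $p$ rows of $X$ are linearly independent.*

**Proof.** By (2.1), the posterior density of $u$ is $\prod_iu_i^{\kappa-1}\exp(-bu_i)$ times a homogeneous function of degree $-n/2$. Therefore, $G_1=b\sum_iu_i$ is $\mathrm{Ga}(na)$ and is independent of $u/G_1$. We have $\mathrm{RSS}(u)=G_1\mathrm{RSS}(u/G_1)$ and $\sigma^2=\mathrm{RSS}(u)/(2G_2)$, where $G_2\sim\mathrm{Ga}(m/2)$ is independent of $u$.

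For $\tau\ne0$, let $f=(\sigma^2)^{\mathrm i\tau}$, $\chi_j=|E[G_j^{\mathrm i\tau}]|^2$ and $\chi=|E[\mathrm{RSS}(u)^{\mathrm i\tau}]|^2$. Then $\chi\le\chi_1$, and
$$
\lambda_*\ge\frac{\mathrm{Var}(E_u[f])}{\mathrm{Var}(f)}=\frac{\chi_2(1-\chi)}{1-\chi_2\chi}\ge\frac{\chi_2(1-\chi_1)}{1-\chi_2\chi_1}.
$$
Since $\chi_j=1-\tau^2\mathrm{Var}(\log G_j)+o(\tau^2)$, letting $\tau\to0$ gives (4.1).

By (3.1), $-\log R(A,B)\ge\delta^2\psi'(A)\ge\delta^2/A$. Taking $A=m\kappa$ and $\delta=ma/2$ gives the bound on $\rho_1$. As $n\to\infty$, this bound tends to zero, while the right-hand side of (4.1) tends to $1/(2a+1)$. The last assertion now follows from Theorem 2.1. $\Box$

As an example, take $n=20$, $p=3$ and $a=3$, as in the simulation of Hamura (2026). Formula (2.2) gives $\rho_1\approx3.0\times10^{-10}$, and (4.1) gives $\lambda_*\ge0.118$. In that setting, the standard operator is not trace-class but is extremely close to an operator of finite rank. For Cauchy errors ($a=1/2$) and the same dimensions, $\rho_1\approx0.22$.

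The design can matter more than the sample size. Consider Cauchy errors in a one-way layout as in Corollary 3.1 (ii) whose smallest group has two observations. However many observations the other groups have, the essential spectrum contains the interval from $0$ to $\Gamma(5/4)^2/\sqrt\pi\approx0.46$.
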